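\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.6em,itemsep=2pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\Th}{Th}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\md}{md}
\newcommand{\MCL}{\ensuremath{\mathsf{MCL}}}
\newcommand{\CL}{\ensuremath{\mathsf{CL}}}
\newcommand{\Ser}{\ensuremath{\mathsf{Ser}}}
\newcommand{\Dia}{\Diamond}
\newcommand{\DD}{\mathfrak D}
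\newcommand{\DC}{\mathfrak D_{\mathrm c}}
\newcommand{\bA}{\mathbf A}
\newcommand{\word}{\mathrm w}
\title[Intervals below a coalition logic]{Intervals below a Coalition Logic:\\ A Trichotomy Refining Blok's Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Fix a finite set of agents and one of the eight basic coalition logics $B$; with no agents, $B$ is taken to be the modal logic $\mathsf K$ or $\mathsf{KD}$. For every consistent structural extension $M$ of $B$, we determine up to isomorphism the intervals $[L,M]$ of extensions of $B$ in which $M$ is finitely axiomatizable over $L$ and has the same game frames as $L$. There are three cases. If $M$ is axiomatized over $B$ by formulas $\Box^n\bot\to\varphi$, then no other extension of $B$ has its frames. If $M$ is pretransitive, the intervals are exactly the distributive algebraic lattices with countably many compact elements and compact top in which any two compact elements that join to the top have a compact meet. For every other $M$, classical coalition logic over minimal coalition logic with at least two agents being an example, the same description holds without the condition on meets. Consequently, every nontrivial Fine spectrum contains a copy of the whole extension lattice of $B$ as an interval. For normal modal logics, this refines Blok's dichotomy from cardinalities to isomorphism types and characterizes the extension lattices of the logics above $\mathsf{KD}$.
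\end{abstract}

\maketitle

\section{Introduction}

Pauly's coalition logic \CL\ describes what groups of players can guarantee in one round of a game \cite{Pauly}. Dropping seriality, independence of agents and determinism gives the minimal coalition logic \MCL\ of Li and Ju, and restoring some of them gives eight basic logics \cite{LiJu25,LiJu26}. Wang and Dou \cite{WD} began the study of the lattice of all logics between \MCL\ and \CL. They found infinitely many coatoms, and they showed that incomparable basic logics have a meet that is not finitely axiomatizable. Both results concern the shape of the lattice below \CL. Their paper leaves aside whether the logics in this lattice are determined by their game frames.

We ask what the lattice looks like below an arbitrary logic $M$, and how much of it is invisible to frames. Fix a finite set $N$ of agents and a basic logic $B$, without determinism if $N=\varnothing$. The \emph{Fine spectrum} $\Sp(M)$ consists of the extensions of $B$ that have the same frames as $M$. For $N=\varnothing$, the logic \MCL\ is a notational variant of $\mathsf K$, and spectra are the classes introduced by Fine \cite{Fine74}. Blok proved that a consistent normal modal logic either is a join of splittings and is alone in its spectrum, or has a spectrum of size $2^{\aleph_0}$ and $2^{\aleph_0}$ lower covers \cite{Blok78}; see \cite[Section~10.5]{CZ}.

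Our main result describes isomorphism types. Let $\DD$ be the class of distributive algebraic lattices with countably many compact elements and compact top $1$. Let $\DC$ consist of those members of $\DD$ that satisfy
\begin{equation}\label{eq:comax}
a,b\text{ compact and }a\vee b=1\quad\Longrightarrow\quad a\wedge b\text{ compact}.
\end{equation}
Write $\Box$ for the normal modality ``at all successors''. Call $M$ \emph{terminal} if it is axiomatized over $B$ by formulas $\Box^n\bot\to\varphi$, and \emph{pretransitive} if it contains $\Dia^{n+1}q\to\Dia^{\le n}q$ for some $n$. For consistent $M$, consider the intervals $[L,M]\subseteq\Sp(M)$ such that $M$ is finitely axiomatizable over $L$. The last condition is automatic if $M$ is finitely axiomatizable. Theorem~\ref{thm:main} classifies these intervals as follows.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
The logic $M$ & The intervals $[L,M]$, up to isomorphism\\
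\midrule
terminal & only the one-element lattice\\
pretransitive & exactly the members of $\DC$\\
neither & exactly the members of $\DD$\\
\bottomrule
\end{tabular}
\end{center}

It follows that every distributive algebraic lattice with countably many compact elements is an interval in every nontrivial spectrum (Corollary~\ref{cor:universal}). The theorem also locates the phenomenon of Wang and Dou. A consistent, finitely axiomatizable, nonterminal logic is the join of two compact logics with noncompact meet if and only if it is not pretransitive (Corollary~\ref{cor:meets}). For $|N|\ge2$, we obtain continuum many coatoms of $[\MCL,\CL]$ that no frame distinguishes from \CL, and we answer the splitting questions of \cite{WD} (Corollary~\ref{cor:CL}). Finally, we characterize the extension lattices of serial logics (Corollary~\ref{cor:serial}). One of them is a chain of size $2^{\aleph_0}$, which gives the finite-signature example left open in \cite[Section~4]{ABT}.

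Several ingredients come from earlier work. Blok's method is to insert an incomplete frame into a finite countermodel to $M$ and intersect the resulting logic with $M$ \cite{Blok78,Blok80}. We follow this plan. Our terminal case adapts his theorem on joins of splittings, which are the terminal logics over $\mathsf K$; see also \cite{Takahashi}. The incomplete frame that we insert is van Benthem's \cite{vB}. Holliday and Litak \cite{HL} used it to extend the dichotomy to completely additive algebras, continuing \cite{Litak}. Those extensions count the logics in a spectrum and do not determine its intervals. In universal algebra, Je\v zek represented every algebraic lattice with countably many compact elements as an interval of equational theories \cite{Jezek}; see also \cite{JPT}. There the top of the interval is not prescribed. Our coding of semilattices uses the finite approximations familiar from the ideal theory of locally matricial algebras \cite{GW}, and walks in graph covers as in Cantor dynamics \cite{GM}. Separating defects by long stretches of harmless play is the idea of \cite{WD}.

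The contribution here is exact control of the interval below a prescribed logic. We build structures in which \emph{any} valuation refuting a theorem of $M$ defines the surrounding structure, so that subalgebras contribute no unwanted logics. The stretches of harmless play are cut from the canonical model of $M$ itself. They can be made arbitrarily long precisely when $M$ is not pretransitive.

Section~\ref{sec:sem} fixes the setting, and Section~\ref{sec:obstructions} proves the two obstructions. Sections~\ref{sec:networks} and~\ref{sec:recovery} construct and analyze the structures. Section~\ref{sec:words} encodes a lattice in them, Section~\ref{sec:main} proves the trichotomy, and Section~\ref{sec:scope} lists remaining questions.

\section{The language, game semantics, and Fine spectra}\label{sec:sem}

The set $N$ of agents is finite and may be empty. Formulas are built from countably many variables by the Boolean connectives and constants and the operators $[C]$, $C\subseteq N$. Modal depth is written $\md$. The axioms of \MCL\ are the tautologies and
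\[
[\varnothing](\varphi\to\psi)\to([C]\varphi\to[C]\psi),\qquad
[C]\varphi\to[C']\varphi\ \ (C\subseteq C'),\qquad \neg[C]\bot.
\]
Its rules are modus ponens, substitution, and $\varphi\,/\,[C]\psi\to[\varnothing]\varphi$. A \emph{basic logic} is obtained by adding any of the schemes
\begin{align*}
&[C]\top, &&\text{(Ser)}\\
&[C]\varphi\wedge[C']\psi\to[C\cup C'](\varphi\wedge\psi)\quad(C\cap C'=\varnothing), &&\text{(IA)}\\
&[C](\varphi\vee\psi)\to[C]\varphi\vee[N]\psi, &&\text{(Det)}
\end{align*}
and adding all three gives \CL. We fix a basic logic $B$, and assume that Det has not been added if $N=\varnothing$. A \emph{logic} is a set of formulas that contains $B$ and is closed under the three rules. The least logic containing $L\cup\Gamma$ is $L+\Gamma$, and $\Ext L$ is the lattice of logics containing $L$. An \emph{instance} of a formula is a substitution instance.

A \emph{frame} has a set $W$ of states, a nonempty set $U$ of actions, and a local game $O_s\colon U^N\to\mathcal P(W)$ at each state $s$. A coalition $C$ \emph{can guarantee} $X$ at $s$ if, for some $\sigma\in U^C$, the union of the sets $O_s(\sigma')$ with $\sigma'\supseteq\sigma$ is nonempty and contained in $X$. This interprets $[C]$. The \emph{successors} of $s$, or states that $s$ \emph{sees}, are the members of the sets $O_s(\sigma')$. Distances are measured along directed paths. We allow the empty frame.

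Put $e=[\varnothing]\top$, $\Box\varphi=e\to[\varnothing]\varphi$ and $\Dia\varphi=\neg\Box\neg\varphi$. Write $\Box^{\le n}\varphi=\bigwedge_{0\le j\le n}\Box^j\varphi$, and dually $\Dia^{\le n}\varphi$. We use the following facts from \cite[Sections~2 and~3]{WD}, whose proofs do not depend on the size of $N$. The operator $\Box$ is normal and quantifies over successors. Over \MCL, the third rule is equivalent to $\varphi/\Box\varphi$. Logics correspond dually to varieties of Boolean algebras with operations $f_C$ interpreting $[C]$, and each frame has a complex algebra of this kind. The formulas valid in an algebra $\bA$ form $\Th(\bA)$.

The axioms give
\begin{equation}\label{eq:local}
\Box(\varphi\leftrightarrow\psi)\to([C]\varphi\leftrightarrow[C]\psi),\qquad
e\wedge\Box\varphi\to[C]\varphi,\qquad [C]\varphi\to\Dia\varphi,\qquad e\leftrightarrow\Dia\top.
\end{equation}
For $N=\varnothing$, the formula $[\varnothing]\varphi$ is thus equivalent to $\Dia\top\wedge\Box\varphi$, frames are Kripke frames, and $B$ is $\mathsf K$ or $\mathsf{KD}$. The usual induction on derivations yields
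\begin{equation}\label{eq:deduction}
\chi\in L+\Gamma\iff
\Box^{\le n}\gamma\to\chi\in L\text{ for some $n$ and some conjunction $\gamma$ of instances from $\Gamma$}.
\end{equation}
The canonical model of a logic consists of its maximal consistent sets, with the usual successor relation for $\Box$.

The algebras have Boolean reducts and hence are congruence-distributive, so $\Ext B$ is distributive. An interval $[L,M]$ is algebraic, and its compact elements are the logics $L+\chi$ with $\chi\in M$. Therefore
\begin{equation}\label{eq:inD}
[L,M]\in\DD\iff M\text{ is finitely axiomatizable over }L.
\end{equation}

\begin{definition}
For a logic $M$, let $\Sp(M)$ be the set of logics valid in exactly the same frames as $M$, and put
\[
M^\circ=B+\{\Box^n\bot\to\varphi:\varphi\in M,\ n\ge0\}.
\]
The logic $M$ is \emph{terminal} if $M=M^\circ$. It is \emph{pretransitive} if $\Dia^{n+1}q\to\Dia^{\le n}q\in M$ for some $n\ge0$.
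\end{definition}

Every terminal logic is contained in $B+\Ser$. The latter is valid on the natural numbers with $n+1$ as the only successor of $n$, so no terminal logic is pretransitive.

If $N\neq\varnothing$, we designate one agent as the dictator. In the \emph{dictatorial game} on a nonempty successor set, the dictator chooses the successor; if $N=\varnothing$, it is the unique game on that set. In this game $[C]$ means $\Dia$ when $C$ contains the dictator, and $\Box$ otherwise. It satisfies the axioms of $B$.

\section{Two obstructions: termination and pretransitivity}\label{sec:obstructions}

We begin with an elementary representation of powers by games. General results of this kind are in \cite{CJA}.

\begin{lemma}[Games from powers]\label{lem:powers}
Let $W$ be finite and $R\subseteq W$. For each $C$, let $E_C$ be a family of nonempty subsets of $R$ that is upward closed in $R$. Suppose that $E_C\subseteq E_{C'}$ for $C\subseteq C'$, and that $E_\varnothing=\{R\}$ if $R\ne\varnothing$. Then there is a local game with actions $\mathcal P(W)\cup\{*\}$ and successor set $R$ in which $C$ can guarantee $X$ if and only if $X\cap R\in E_C$.
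\end{lemma}
\begin{proof}
Give the empty outcome to every profile in which two agents name different sets. If the agents not playing $*$ form a nonempty coalition $C'$ and all name $Y\in E_{C'}$, let the outcome be $Y$. In all remaining cases let it be $R$. Consider a choice of $C$ that names at most one set. If those of its members who name a set $Y$ form a coalition $C'\neq\varnothing$ with $Y\in E_{C'}$, every nonempty outcome of a completion is $Y$. Otherwise the completion by $*$ has outcome $R$. The assertion follows.
\end{proof}

Let $Z$ be a finite frame without cycles. A \emph{tree extension of $Z$ of height $d$} is a finite frame $T\sqcup Z$ validating $B$, of the following form. The set $T$ is a rooted tree whose leaves all have depth $d$. A leaf sees only itself. An inner node sees its children and some states of $Z$. The states of $Z$ keep their local games. The next lemma is a variant of Fine's normal-form models \cite{Fine75}.

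\begin{lemma}[Finite countermodels]\label{lem:finite}
Let $\bA\models B$ be generated by the values of a finite tuple $\bar q$ of variables. Let $d\ge0$, and let $Z$ be the set of atoms of $\bA$ below $\Box^d0$.
\begin{enumerate}
\item Every element below $\Box^j0$ is the value of a formula in $\bar q$ of depth at most $j$.
\item The set $Z$ carries a finite frame validating $\Box^d\bot$, in which $z$ sees $z'$ if and only if $z\le\Dia z'$. The map $x\mapsto\{z:z\le x\}$ is a homomorphism of $\bA$ onto its complex algebra.
\item If $\md\varphi\le d$ and $\varphi(\bar q)$ does not have value $1$, then $\varphi$ is refutable in $Z$ or at the root of a tree extension of $Z$ of height $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_j$ be the finite Boolean algebra of values of formulas in $\bar q$ of depth at most $j$. By \eqref{eq:local} and induction on $j$, every formula is equivalent under the hypothesis $\Box^j\bot$ to one of depth at most $j$. This proves (i). It also shows that $Z$ is finite with join $\Box^d0$, and that atoms of $A_j$ below $\Box^j0$ are atoms of $\bA$.

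For an atom $u$ of $A_{j+1}$, let $R_j(u)$ be the set of atoms $v$ of $A_j$ with $u\le\Dia v$. Let $E_C$ consist of the sets $Y\subseteq R_j(u)$ with $u\le f_C(\bigvee Y)$. Since $u\le\Box\bigvee R_j(u)$, we have
\begin{equation}\label{eq:step}
u\le f_C(x)\iff\{v\in R_j(u):v\le x\}\in E_C\qquad(x\in A_j).
\end{equation}
Lemma~\ref{lem:powers} gives a local game with these powers. It satisfies the axioms of $B$, because these hold in $\bA$ and can be taken to be Boolean combinations of formulas $[C]\theta$ with $\theta$ Boolean.

For $z\in Z$, use this game with $j=d$. As $z\le\Box\Box^d0$, we have $R_d(z)\subseteq Z$, and $z\le f_C(x)$ is equivalent to $z\le f_C(x\wedge\Box^d0)$. Now (ii) follows from \eqref{eq:step}.

For (iii), choose an atom $u_d$ of $A_d$ below the value of $\neg\varphi$. If $u_d\in Z$, we are done. Otherwise let $T$ consist of the sequences $(u_d,\dots,u_j)$, $0\le j\le d$, in which each $u_i\nleq\Box^i0$ and each term $u_i$ after the first lies in $R_i(u_{i+1})$. At a node ending in $u_{j+1}$, use the game on $R_j(u_{j+1})$. Here an atom below $\Box^j0$ stands for itself in $Z$, and any other atom stands for the corresponding child. A child exists because $u_{j+1}\nleq\Box^{j+1}0$. Give each leaf a loop. Make a variable true at a node if the last term of the node lies below its value, and likewise on $Z$. By \eqref{eq:step} and (ii), a formula of depth at most $j$ holds at a node ending in $u_j$ if and only if $u_j$ lies below its value. So $\varphi$ fails at the root.
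\end{proof}

If $\bA\models M^\circ$, part (ii) shows that $Z\models M$.

\begin{proposition}[Terminal logics]\label{prop:terminal}
If $M$ is terminal, then $M$ has the finite model property and $\Sp(M)=\{M\}$.
\end{proposition}
\begin{proof}
Let $\varphi\notin M$, and apply Lemma~\ref{lem:finite} to the Lindenbaum algebra of $M$ in the variables of $\varphi$. Then $Z\models M$. A tree extension of $Z$ validates $M^\circ=M$, since each $\Box^n\bot$ is false at all nodes of the tree. Hence a finite frame for $M$ refutes $\varphi$. In particular, every $L\in\Sp(M)$ is contained in $M$.

Suppose that such an $L$ omits $\Box^n\bot\to\varphi$, where $\varphi\in M$. Apply Lemma~\ref{lem:finite}(ii) with $d=n$ to the Lindenbaum algebra of $L$ in the variables of $\varphi$. The resulting frame $Z$ validates $L$ and refutes $\varphi$, a contradiction. So $M=M^\circ\subseteq L$.
\end{proof}

It is familiar that compact elements are closed under meets above a pretransitive logic; see \cite{Kracht}. The second obstruction needs pretransitivity only of the join.

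\begin{proposition}[Pretransitive joins]\label{prop:pretrans}
If $L+\{\alpha,\beta\}$ is pretransitive, then $(L+\alpha)\cap(L+\beta)$ is finitely axiomatizable over $L$.
\end{proposition}
\begin{proof}
We may assume that $\alpha$ and $\beta$ share no variables. By \eqref{eq:deduction}, there are $m\ge n$ and a conjunction $\theta$ of instances of $\alpha$ and $\beta$ such that
\begin{equation}\label{eq:tra}
\Box^{\le m}\theta\to(\Dia^{n+1}q\to\Dia^{\le n}q)\in L.
\end{equation}
The formula $\gamma=\Box^{\le m+1}\alpha\vee\Box^{\le m+1}\beta$ belongs to the meet. In the canonical model of $L+\gamma$, let $d_\alpha(w)\le\infty$ be the distance from $w$ to the set of points omitting some instance of $\alpha$. Define $d_\beta(w)$ similarly. Because of $\gamma$, the two distances are never both at most $m+1$.

If both exceed $m$, then $w$ contains every instance of $\Dia^{n+1}q\to\Dia^{\le n}q$, by \eqref{eq:tra}. Induction on $j$ gives $\Dia^j\psi\to\Dia^{\le n}\psi\in w$ for all $j$ and $\psi$. So in this case both distances are infinite.

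Suppose that both are finite at some point. One of them, say $d_\alpha$, is then at most $m$ there. Among the points with $d_\alpha\le m$ and $d_\beta<\infty$, choose $w$ with $d_\beta(w)$ least. Since $d_\beta(w)>m+1$, some successor $w'$ satisfies $m<d_\beta(w')<d_\beta(w)$. The preceding paragraph forces $d_\alpha(w')\le m$, contradicting the choice of $w$.

Thus at every point one distance is infinite, and by \eqref{eq:deduction} the point includes $L+\alpha$ or $L+\beta$. The meet is therefore $L+\gamma$.
\end{proof}

\section{Networks built from a minimal countermodel}\label{sec:networks}

In Sections~\ref{sec:networks}--\ref{sec:words}, $M$ is a fixed consistent logic that is not terminal.

\begin{definition}
A \emph{seed} consists of a tree extension $T\sqcup Z$ of height $d$ with $Z\models M$, a formula $\varphi\in M$ of depth at most $d$ that is refutable at the root, and a set $Z^*\subseteq Z$ of \emph{named} states. We require that $Z\setminus Z^*$ be closed under successors and that any two of its states be distinguished by a variable-free formula.
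\end{definition}

Seeds exist: choose $\varphi\in M\setminus M^\circ$, apply Lemma~\ref{lem:finite} to the Lindenbaum algebra of $M^\circ$ in the variables of $\varphi$, and take $Z^*=Z$. \emph{We fix a seed with $|Z^*|$ as small as possible}, and number its leaves $3,\dots,m$.

Let $\Omega$ be the canonical model of $M$ in a single variable $q$.

\begin{construction}[Networks]\label{con:network}
Let $x=(x_i)_{i\in\mathbb Z}$ be a sequence of positive integers, called \emph{letters}. The network $G_x$ consists of one copy of $Z$ and pairwise disjoint \emph{sites} indexed by $\mathbb Z$. Each site consists of a \emph{core} and a \emph{corridor}. The core has the following states.
\begin{center}
\small
\begin{tabular}{@{}ll@{}}
\toprule
State & Successors\\
\midrule
the \emph{hub} $h=c_0$ & all states of its site, all of $Z$, and one entry in each adjacent site\\
$c_j$ $(1\le j\le m)$ & $c_{j-1}$\\
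$g_n$ $(2\le n\le\omega)$ & all $g_j$ with $j<n$, where $g_0=c_1$ and $g_1=c_2$\\
an inner node of $T$ & its successors in the seed\\
leaf number $j$ of $T$ & $c_1$ and $c_j$\\
$t$ & $g_\omega$ and the root of $T$\\
$o$ (in odd sites only) & the root of $T$\\
\bottomrule
\end{tabular}
\end{center}
The corridor is a copy of $\{w\in\Omega:q\notin w\}$. Let $\kappa$ map each point of $\Omega$ omitting $q$ to its copy, and all other points to the hub. The successors of a corridor state are the $\kappa$-images of its successors in $\Omega$.

For $\ell\ge1$ choose an \emph{entry} $u_\ell$, in the same way in all sites. If $M$ is pretransitive, let $u_\ell=g_\ell$. Otherwise let $u_\ell$ be a corridor state containing the $M$-consistent formula $\Dia^\ell q\wedge\neg\Dia^{\le\ell-1}q$. The distance $\lambda_\ell$ from $u_\ell$ to its hub is $2$ in the first case and $\ell$ in the second. Sites $i$ and $i+1$ are \emph{linked} by the letter $x_i$: the hub of each sees the entry $u_{x_i}$ of the other.
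\end{construction}

Only hubs see states of other sites. Crossing a link with letter $\ell$ from hub to hub takes $1+\lambda_\ell$ steps in either direction. Hence \emph{distance between hubs is symmetric}.

A set $X$ of states is \emph{admissible} if two conditions hold in every site. First, $g_n\in X\Leftrightarrow g_\omega\in X$ for all sufficiently large $n$. Second, $\kappa^{-1}X=\{w\in\Omega:\theta\in w\}$ for some formula $\theta(q)$. We define $f_C(X)$ state by state. A corridor state $w$ belongs to it if $[C]\theta\in w$, for $\theta$ as above. At inner nodes of $T$ and on $Z$ we use the games of the seed. At all other states we use the dictatorial game.

\begin{lemma}[Soundness]\label{lem:sound}
\leavevmode
\begin{enumerate}
\item The admissible sets form an algebra validating $B$, in which $\Dia X$ is the set of states with a successor in $X$.
\item Under any admissible valuation, each $\chi\in M$ is true on $Z$ and at every corridor state whose distance to its hub exceeds $\md\chi$. In particular, the algebra validates $M^\circ$.
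\end{enumerate}
\end{lemma}
\begin{proof}
(i) The statement ``some $g_j$ with $j<n$ is in $X$'' has, for large $n$, the same truth value as for $n=\omega$. The same is true with ``every'' for ``some''. The set $\kappa^{-1}f_C(X)$ is defined by $q\vee[C]\theta$ or by $\neg q\wedge[C]\theta$. So $f_C(X)$ is admissible. At corridor states, the axioms of $B$ and the description of $\Dia$ pass from $\Omega$ along the Boolean homomorphism $\kappa^{-1}$. Elsewhere they hold by the choice of games.

(ii) Fix a site. Let $\psi\mapsto\psi'$ substitute for each variable a formula defining the $\kappa$-preimage of its value. By induction, using \eqref{eq:local}, a corridor state $w$ at distance greater than $\md\psi$ from the hub satisfies $\psi$ if and only if $\psi'\in w$. For $\chi\in M$ we have $\chi'\in w$. On $Z$, use $Z\models M$. Finally, hubs see themselves, so $\Box^n\bot$ can hold only on $Z$ and at corridor states that do not reach their hub.
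\end{proof}

By (i) and \eqref{eq:local}, the truth of a formula of depth $k$ at a state depends only on the valuation within $k$ steps of that state.

The \emph{standard valuation} assigns the set $H$ of hubs to a variable $p$, and $\{z\}$ to a variable $n_z$ for each $z\in Z^*$. The truth sets of formulas in $p,\bar n$ are called \emph{definable}. They form a subalgebra $\bA_x$ of the admissible sets, and valuations in $\bA_x$ are also called definable. A valuation of a finite tuple $\bar q$ is \emph{rich} if each $\{z\}$, $z\in Z^*$, is the truth set of a formula in $\bar q$ of depth at most $|Z|$. The standard valuation of $\bar n$ is rich. The minimality of the seed is used only in the next lemma.

\begin{lemma}[Refutations are rich]\label{lem:rich}
A definable valuation that refutes some $\chi(\bar q)\in M$ is rich.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:finite}, with $d'=\max(\md\chi,|Z|)$, to the subalgebra $\bA\subseteq\bA_x$ generated by the values of $\bar q$. Since $\bA\models M^\circ$, we obtain a frame $Z'\models M$ and a tree extension refuting $\chi$ at its root. The states of $Z'$ are subsets of $G_x$ that partition the truth set of $\Box^{d'}\bot$.

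Let $Y$ be this truth set with $Z^*$ removed. It is closed under successors, and the standard values of $p,\bar n$ are disjoint from it. So every definable set agrees on $Y$ with the truth set of a variable-free formula. It follows that any two states of $Z'$ that meet $Y$ are distinguished by a variable-free formula. These states are also closed under successors in $Z'$: if $z'$ meets $Y$ and $z'\subseteq\Dia z''$, then $z''$ meets $Y$.

Naming the remaining states of $Z'$ therefore gives a seed. These states are disjoint nonempty subsets of $Z^*$, and by minimality there are at least $|Z^*|$ of them. Hence they are the singletons $\{z\}$, $z\in Z^*$. Each lies below $\Box^{|Z|}0$, so Lemma~\ref{lem:finite}(i) gives the depth bound.
\end{proof}

Call an admissible valuation \emph{clean} if $p$ is false on $Z$ and at all core states other than hubs. Define formulas in $p$ by $\delta_{c_0}=p$ and
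\begin{align*}
\delta_{c_{j+1}}&=\neg p\wedge\Dia\delta_{c_j}\wedge\Box\delta_{c_j},\\
\delta_{g_{n+1}}&=\neg p\wedge\Dia\delta_{g_0}\wedge\Dia\delta_{g_n}\wedge\Box\textstyle\bigvee_{j\le n}\delta_{g_j} &&(1\le n<\omega),\\
\delta_a&=\neg p\wedge\Dia\delta_{c_1}\wedge\Dia\delta_{c_j} &&(a\text{ is leaf number }j),\\
\delta_a&=\neg p\wedge\Dia\delta_{a'} &&(a\text{ is an inner node, $a'$ a chosen child}).
\end{align*}
Suppose that the valuation is clean and the hub of a site satisfies $p$. Reading off the table, we see that among the states of that core and of $Z$, each $\delta_a$ holds exactly at $a$.

For $z\in Z^*$ put $\delta_z=n_z$. For $z\in Z\setminus Z^*$, let $\delta_z$ be the conjunction of $\Box^{|Z|}\bot$, of all $\neg n_{z'}$, and of a variable-free formula singling out $z$ in $Z\setminus Z^*$. Fix a valuation on the seed that refutes $\varphi$ at the root. Let $\varphi^\dagger(p,\bar n)$ be obtained from $\varphi$ by replacing each variable with the disjunction of the $\delta_a$ for $a$ in its value. For a finite tuple $\bar q$, put
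\[
\rho(p,\bar q)=\delta_{\mathrm{root}}\wedge\neg\Dia^{\le d}p\wedge\bigvee_{\bar\nu}\neg\varphi^\dagger(p,\bar\nu).
\]
Here $\bar\nu$ ranges over the tuples of formulas in $\bar q$ of depth at most $|Z|$, of which there are finitely many up to equivalence.

\begin{lemma}[Detecting roots]\label{lem:root}
Consider a clean valuation that is rich on $\bar q$. In a site whose hub satisfies $p$, the formula $\rho$ holds exactly at the root of $T$. Moreover, $\rho$ is false on $Z$ and at every corridor state at distance greater than $d$ from its hub.
\end{lemma}
\begin{proof}
On $Z$ the first conjunct fails, since no $p$-state is reachable. At the corridor states mentioned, the third conjunct fails: all instances of $\varphi$ are true there by Lemma~\ref{lem:sound}(ii). Now let the hub satisfy $p$. The second conjunct excludes the remaining corridor states, and the first excludes all core states except the root. Paths of length at most $d$ from the root stay in $T\cup Z$, so the root satisfies the second conjunct. If $\bar\nu$ defines the named singletons, the formulas substituted into $\varphi$ reproduce the chosen valuation on $T\cup Z$. As $\md\varphi\le d$, the root refutes $\varphi^\dagger(p,\bar\nu)$.
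\end{proof}

\section{Recovering a network from a refutation}\label{sec:recovery}

\subsection{Hubs and incompleteness}

Fix a finite tuple $\bar q$. We compare states in possibly different networks, each carrying an admissible valuation of $\bar q$. Write $s\equiv_ks'$ if $s$ and $s'$ agree on all formulas of depth at most $k$ built from $\bar q$ by Boolean connectives and $\Box$. There are finitely many classes, and each is defined by a formula. If $s\equiv_{k+1}s'$, every successor of either state is $\equiv_k$-equivalent to a successor of the other. Call $s$ \emph{$k$-flat} if it is $\equiv_k$-equivalent to the state of a one-state model with a loop. Successors of a $(k+1)$-flat state are $k$-flat. Put $k_0=d+|Z|+7$.

\begin{lemma}[Collapse]\label{lem:collapse}
Let $h$ be a hub, and let $s$ be a state of $Z$ or a core state that is not a hub. If $h\equiv_{k+k_0}s$, then $h$ is $k$-flat.
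\end{lemma}
\begin{proof}
\emph{Step 1: if $j\ge1$, $h\equiv_js$, and $s$ has exactly one successor, then $h$ is $j$-flat.} All successors of $h$ are $\equiv_{j-1}$-equivalent, and $h$ is one of them. Give a one-state loop the atomic valuation of $h$. For $i<j$, if $h$ is $\equiv_i$-equivalent to the loop, then so are all its successors, and hence $h$ is $\equiv_{i+1}$-equivalent to it.

\emph{Step 2: if $h\equiv_{k+5}g'_n$ with $2\le n\le\omega$, then $h$ is $k$-flat.} Primes refer to the site of $g'_n$. Since $h$ sees $c_3$, we have $c_3\equiv_{k+4}g'_j$ for some $j<n$. If $j=0$, then $c_2\equiv_{k+3}h'$. If $j>0$, then $g'_j$ sees $c'_1$, so $c_2\equiv_{k+3}c'_1$ and $c_1\equiv_{k+2}h'$. In either case Step~1 makes $h'$, and with it $c_1$ or $c_2$, $(k+2)$-flat. These states reach $h$ within two steps.

\emph{Step 3.} Since $h$ sees itself, there is a path $s=s_0,s_1,\dots$ of length $d+|Z|+2$ with $s_j\equiv_{k+k_0-j}h$. A path inside $\{t,o\}\cup T\cup Z$ enters $Z$, if at all, within $d+1$ steps, and cannot be this long. So for some $j\le d+2$, the state $s_j$ is a $c_i$ with $i\ge1$ or a $g_n$. Then $s_j\equiv_{k+5}h$, and Step~1 or Step~2 applies.
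\end{proof}

\begin{lemma}[Recovery]\label{lem:recovery}
For each $\chi(\bar q)\in M$ there is a number $b$, and for each $r$ there is a formula $\eta(\bar q)$, with the following property. Suppose that a definable valuation refutes $\chi$ at a state $w$ of any network $G_x$. Then $w$ lies in a site whose hub is within $b$ steps of $w$. Among the states within $r$ steps of $w$, the formula $\eta$ holds exactly at the hubs.
\end{lemma}
\begin{proof}
Core states reach their hub in a bounded number of steps, so $b$ exists by Lemma~\ref{lem:sound}(ii). Let $h$ be the hub of the site of $w$.

We claim that $h$ is not $(\md\chi+2)$-flat. If $e\notin M$, then $\neg e\wedge\neg q$ is $M$-consistent. So $h$ sees a corridor state without successors and is not $2$-flat. If $e\in M$, every nontrivial algebra for $M$ has the subalgebra $\{0,1\}$, and hence the one-state loop validates $M$. By \eqref{eq:local} and induction, a $j$-flat state agrees with the corresponding loop on all coalition formulas in $\bar q$ of depth at most $j$. Thus $w$ is not $(\md\chi)$-flat. Since $h$ sees $w$, the claim follows.

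Put $k=\md\chi+r+d+3$. A hub within $r+d+1$ steps of $w$ is within that distance of $h$. By symmetry of distance it reaches $h$ within $r+d+1$ steps, so it is not $k$-flat.

Let $\eta_0(\bar q)$ define the union of those $\equiv_{k+k_0}$-classes that contain a hub which is not $k$-flat, in some network under some admissible valuation. This formula does not depend on the given refutation. By Lemma~\ref{lem:collapse}, giving $p$ the truth set of $\eta_0$ produces a clean valuation. It is rich on $\bar q$ by Lemma~\ref{lem:rich}. Put
\[
\eta=\eta_0\wedge\Dia\rho(\eta_0,\bar q),
\]
and let $s$ be within $r$ steps of $w$. If $s$ is a hub, it satisfies $\eta_0$, and hence $\eta$ by Lemma~\ref{lem:root}. If $s$ is any other core state or lies in $Z$, it refutes $\eta_0$. Suppose that $s$ is a corridor state. If its hub is within $d+1$ steps, that hub satisfies $\eta_0$, and no successor of $s$ is a root. Otherwise all successors of $s$ are corridor states at distance greater than $d$ from the hub. In both cases Lemma~\ref{lem:root} shows that $s$ refutes $\Dia\rho(\eta_0,\bar q)$.
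\end{proof}

Thus, at a state refuting $\chi$, a formula of depth at most $r$ has the same truth value whether $p$ denotes $H$ or is replaced by $\eta$. Our first application is van Benthem's incompleteness argument \cite{vB}, carried out inside a site.

\begin{proposition}[No new frames]\label{prop:frames}
For any set $\mathcal X$ of sequences, the logic $L=M\cap\bigcap_{x\in\mathcal X}\Th(\bA_x)$ belongs to $\Sp(M)$.
\end{proposition}
\begin{proof}
Let $\chi(\bar q)\in M$, take $b$ from Lemma~\ref{lem:recovery}, and let $q_*$ be a new variable. Put $\beta=\Box(\Box(\neg p\to q_*)\to q_*)\to q_*$, and consider
\begin{align}
\neg\chi&\to\Dia^{\le b+1}\bigl(\neg p\wedge\Dia\rho\wedge\Dia(\neg p\wedge\neg\rho)\bigr),\label{eq:vb1}\\
\neg\chi&\to\Box^{\le b+1}\bigl(\neg p\wedge\Dia\rho\to\Box(\neg\rho\to\beta)\bigr).\label{eq:vb2}
\end{align}
Suppose that a definable valuation with $p\mapsto H$ refutes $\chi$ at $w$. By Lemmas~\ref{lem:rich} and~\ref{lem:root}, $\rho$ defines the roots. The state $t$ in the site of $w$ witnesses the consequent of \eqref{eq:vb1}. The only states satisfying $\neg p\wedge\Dia\rho$ are the copies of $t$ and $o$, so for \eqref{eq:vb2} it suffices to verify $\beta$ at each $g_\omega$. If every $g_n$ with $n<\omega$ satisfies $\Box(\neg p\to q_*)\to q_*$, then all of them satisfy $q_*$, by induction on $n$. By admissibility, so does $g_\omega$.

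Replace $p$ by the formula $\eta$ of Lemma~\ref{lem:recovery}, for $r$ exceeding the depths of \eqref{eq:vb1} and \eqref{eq:vb2}. The resulting formulas are valid in every $\bA_x$. They follow from $\chi$, so they belong to $L$.

Suppose that a frame for $L$ refutes $\chi$ at a state $s$, and give $p$ the truth set of $\eta$. By \eqref{eq:vb1}, some state within $b+1$ steps of $s$ satisfies $\neg p\wedge\Dia\rho$ and has a successor $y$ satisfying $\neg p\wedge\neg\rho$. Make $q_*$ false exactly at $y$. By \eqref{eq:vb2}, $y$ satisfies $\beta$, so it has a successor satisfying $\Box(\neg p\to q_*)\wedge\neg q_*$. That successor must be $y$. Then $y$ sees itself and satisfies $\neg p\to q_*$, a contradiction. Hence every frame for $L$ validates $M$. The converse holds because $L\subseteq M$.
\end{proof}

\subsection{Links and windows}

Let $p$ denote $H$, and let the valuation be rich on $\bar q$. Then $\mathrm{odd}=\Dia(\neg p\wedge\Dia\rho\wedge\Box\rho)$ holds at a hub exactly when its site contains $o$. Let $\varepsilon_\ell$ be $\delta_{g_\ell}$ if $M$ is pretransitive, and $\top$ otherwise. Define
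\[
\langle\ell\rangle\theta=\bigvee_{\xi\in\{\mathrm{odd},\,\neg\mathrm{odd}\}}
\Bigl(\xi\wedge\Dia\bigl(\varepsilon_\ell\wedge\neg\Dia^{\le\lambda_\ell-1}p\wedge\Dia^{\lambda_\ell}(p\wedge\neg\xi\wedge\theta)\bigr)\Bigr).
\]
A successor of a hub that witnesses this formula lies at distance $\lambda_\ell$ from its own hub, and that hub has the opposite parity. So the witness is the entry $u_\ell$ of an adjacent site. Consequently, \emph{a hub satisfies $\langle\ell\rangle\theta$ if and only if a link with letter $\ell$ joins it to a hub satisfying $\theta$}.

A \emph{window} is the union of finitely many consecutive sites. Its \emph{pattern} is the word formed by the letters between these sites, together with the parity of the first site. Two windows with the same pattern are related by an evident bijection, which we extend by the identity on $Z$. We say that $\chi$ \emph{fails at a site} if some definable valuation refutes it at a state of that site.

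\begin{lemma}[Transfer]\label{lem:transfer}
Let $I,I'$ be windows with the same pattern, in networks carrying their standard valuations. Let $\sigma_1,\sigma_2$ be formulas in $p,\bar n$ that single out the two end hubs of $I'$ within $I'\cup Z$. Suppose that an instance $\chi'(p,\bar n)$ of $\chi$ is false at a state $w\in I$ from which neither end hub is reachable within $\md\chi$ steps. Then some instance $\chi''(p,\bar n)$ of $\chi$ is false at the corresponding state of $I'$. It depends on $I'$ only through $\sigma_1,\sigma_2$.
\end{lemma}
\begin{proof}
For each $\theta(p,\bar n)$ we construct $\theta^\sharp$ whose truth set on $I'\cup Z$ corresponds to that of $\theta$ on $I\cup Z$. Leave variables unchanged, and commute with Boolean connectives. The bijection preserves successors and local games except at the end hubs. So $[C]\theta^\sharp$ has the required value except possibly at these two states, and we correct it there by a Boolean combination with $\sigma_1,\sigma_2$. Apply this translation to the formulas substituted in $\chi'$, and substitute the results into $\chi$. The evaluation of $\chi$ at $w$ never reaches an end hub, so it gives the same value on both sides.
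\end{proof}

Call a network \emph{rigid} if any two hubs are separated by a definable set. In a rigid network, suitable $\sigma_1,\sigma_2$ exist for every window. A \emph{template} $P$ is a pattern with one marked site and one letter left blank. Filling the blank with $\ell$ gives $P[\ell]$.

\begin{lemma}[Indistinguishable large letters]\label{lem:letters}
There is an infinite set $\Lambda$ of positive integers such that, for every formula $\chi$ and template $P$, the statement
\[
\text{$\chi$ fails at the marked site of some window with pattern $P[\ell]$ in some rigid network}
\]
has the same truth value for all but finitely many $\ell\in\Lambda$.
\end{lemma}
\begin{proof}
Enumerate the pairs $(\chi,P)$. Choose infinite sets $\Lambda_0\supseteq\Lambda_1\supseteq\cdots$ such that the $j$th statement is constant on $\Lambda_j$. Let $\Lambda$ consist of distinct elements $\ell_j\in\Lambda_j$.
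\end{proof}

\section{Encoding a distributive lattice by words}\label{sec:words}

Fix a lattice $D\in\DD$ with at least two elements. \emph{If $M$ is pretransitive, assume $D\in\DC$.} The compact elements of $D$ form a countable distributive join-semilattice $S$ with $0$ and $1$. We use the Ershov--Pudl\'ak lemma \cite{Pudlak}: every finite subset of a distributive join-semilattice with zero lies in a finite join-subsemilattice that is a distributive lattice in its own order. Choose such subsemilattices
\[
\{0,1\}=S_0\subseteq S_1\subseteq\cdots,\qquad \bigcup_nS_n=S.
\]
In the pretransitive case, use \eqref{eq:comax} to arrange also that
\begin{equation}\label{eq:meets}
a,b\in S_n\text{ and }a\vee b=1\quad\Longrightarrow\quad a\wedge b\in S_{n+1},
\end{equation}
where the meet is taken in $D$.

Let $V_n$ be the set of nonzero join-irreducible elements of $S_n$. Every element of $S_n$ is a join of members of $V_n$. If $v\in V_n$ lies below the join of a subset of $S_n$, it lies below a member of that subset. A \emph{branch} is a sequence $\pi_1\ge\pi_2\ge\cdots$ with $\pi_n\in V_n$. For $s\in S$, let $[s]$ be the set of branches with $\pi_n\le s$ for some $n$. Then
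\begin{equation}\label{eq:branches}
[0]=\varnothing,\qquad[s\vee s']=[s]\cup[s'],\qquad [s]\subseteq[s']\iff s\le s'.
\end{equation}
To see the last assertion, let $s\nleq s'$ with $s\in S_n$ and $n\geq1$. Choose $\pi_n\le s$ with $\pi_n\nleq s'$. Each $\pi_j$ is a join of members of $V_{j+1}$, so we can continue with $\pi_j\nleq s'$ for all $j\ge n$. Earlier terms exist because every member of $V_{j+1}$ lies below a member of $V_j$.

A \emph{type of level $n\ge1$} is a triple $\tau=(u,v,u')$ with $v\in V_n$, $u,u'\in V_{n-1}$ and $v\le u,u'$. Its \emph{value} is $|\tau|=v$. Types of different levels are regarded as distinct. A type \emph{follows} $\tau$ if its first entry is the last entry of $\tau$. For each $n\ge1$ and $v\in V_n$, fix a type $\tau_v=(u,v,u)$ of level $n$.

\begin{lemma}[Expansions]\label{lem:expansion}
For every type $(v,y,v')$ of level $n+1\ge2$, there is a finite sequence of types of level $n$ with the following properties.
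\begin{enumerate}
\item Its terms are exactly the types of value at least $y$.
\item It begins with $\tau_v$ and ends with $\tau_{v'}$.
\item For each $v''\in V_n$ with $v''\ge y$, it contains $\tau_{v''}$ three times in succession.
\item If $M$ is pretransitive, each term follows the preceding one.
\end{enumerate}
\end{lemma}
\begin{proof}
Only (iv) needs an argument. Regard each type of level $n$ and value at least $y$ as an edge from its first entry to its last, on the vertex set $P=\{u\in V_{n-1}:u\ge y\}$. The reverse of an edge is an edge, and the types $\tau_{v''}$ are loops. A suitable walk therefore exists if the graph is connected.

Let $\varnothing\ne Q\subsetneq P$, and put $a=\bigvee Q$ and $b=\bigvee(V_{n-1}\setminus Q)$. Then $a\vee b=1$ and $y\le a\wedge b$. By \eqref{eq:meets}, there is $v''\in V_n$ with $y\le v''\le a\wedge b$. Hence $v''$ lies below some $u\in Q$ and some $u'\in V_{n-1}\setminus Q$. The edge $(u,v'',u')$ joins $Q$ to $P\setminus Q$.
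\end{proof}

\begin{construction}[Words and blocks]\label{con:words}
Fix an expansion of each type of level at least $2$. For a type $\tau$ of level $1$, let the word $\word(\tau)$ be a single new letter. For a type $\tau$ with expansion $\tau^1,\dots,\tau^k$, put
\[
\word(\tau)=\word(\tau^1)\,a_1\,\word(\tau^2)\,a_2\cdots a_{k-1}\,\word(\tau^k)
\]
with distinct new letters $a_j$. The new letters \emph{belong} to $\tau$ and have its level. All letters are chosen from the set $\Lambda$ of Lemma~\ref{lem:letters}.

Given a branch $\pi$, place $\word(\tau_{\pi_n})$ inside $\word(\tau_{\pi_{n+1}})$ as the middle one of three successive copies. The union is a two-sided infinite sequence $x(\pi)$. Letters of level $1$ occupy alternate positions, and we index the sequence so that these positions are even. Write $G_\pi$ and $\bA_\pi$ for $G_{x(\pi)}$ and $\bA_{x(\pi)}$.
\end{construction}

For each $n$, the construction partitions the sites of $G_\pi$ into windows called \emph{blocks of level $n$}. Each has a type $\tau$ of level $n$ and the word $\word(\tau)$. The letters between these blocks have level greater than $n$. Each block lies in a block of the next level, and any two sites lie in a common block. A letter belonging to $\tau$ occurs once in each block of type $\tau$ and nowhere else.

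\begin{lemma}[Blocks]\label{lem:blocks}
\leavevmode
\begin{enumerate}
\item A block of type $\tau'$ contains a block of a given type $\tau$ of lower level if and only if $|\tau'|\le|\tau|$. The network $G_\pi$ has a block of type $\tau$ if and only if $\pi\in[\,|\tau|\,]$.
\item Let $J$ be a block of level $n+1$ whose last block of level $n$ has type $\tau_v$. Then $J$ contains two consecutive blocks of type $\tau_v$. If $M$ is pretransitive, the block of level $n$ just after $J$ also has type $\tau_v$. The same holds at the left end.
\item For each type $\tau$ and each position of a site in a block of that type, a single formula in $p,\bar n$ singles out the hub in that position within $J\cup Z$, for all blocks $J$ of type $\tau$. In particular, every $G_\pi$ is rigid.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Iterate Lemma~\ref{lem:expansion}(i). If $|\tau'|\le|\tau|$ and $j$ is an intermediate level, then $|\tau'|\le v\le|\tau|$ for some $v\in V_j$, and $\tau_v$ is an intermediate type. The second assertion follows because every block lies in the chosen block of type $\tau_{\pi_j}$ for all large $j$.

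(ii) The first assertion is Lemma~\ref{lem:expansion}(iii). In the pretransitive case, we claim that the types of consecutive blocks of any level follow one another. Argue by downward induction from the level of a common block. Inside one expansion, use Lemma~\ref{lem:expansion}(iv). Where the expansions of $(v,y,v')$ and $(v',y',v'')$ meet, both terms are $\tau_{v'}$, which follows itself. This proves the claim and the second assertion.

(iii) Let $a$ be a letter belonging to $\tau$. Let $b_1,\dots,b_j$ be the letters crossed in walking from the given site to the left end of the link $a$. Let $\xi\in\{\mathrm{odd},\neg\mathrm{odd}\}$ express the parity of that end. The given hub satisfies
\[
p\wedge\langle b_1\rangle\cdots\langle b_j\rangle(\xi\wedge\langle a\rangle\top).
\]
Suppose that a hub of $J$ satisfies this formula. The corresponding walk stays in $J$, since the letters bounding $J$ have higher level. By parity it ends at the left end of the unique link $a$ in $J$. Adjacent letters of $x(\pi)$ are distinct, so the walk can be retraced in only one way.
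\end{proof}

We can now show that refutations of a theorem of $M$ have witnesses of bounded size.

\begin{lemma}[Bounded witnesses]\label{lem:bounded}
For each $\chi\in M$ there are a level $n$ and a set $F_\chi$ of types of level $n$ with the following properties.
\begin{enumerate}
\item If $\chi$ fails at a site of some $G_\pi$, the block of level $n$ containing that site has its type in $F_\chi$.
\item For each $\tau\in F_\chi$ there is an instance $\chi_\tau(p,\bar n)$ of $\chi$ that is false, under the standard valuation, at some state of every block of type $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k=\md\chi$. Choose $n_0$ such that all words of level $n_0$ have length at least $2k+2$. There are finitely many templates of length at most $2k+2$ whose given letters have level at most $n_0$. Choose $n>n_0$ so large that all letters of level at least $n$ exceed $k$, and none of them is an exception in Lemma~\ref{lem:letters} for $\chi$ and one of these templates.

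Call a site \emph{deep} if its block of level $n$ contains at least $k+1$ sites on each side of it. Let $F_\chi$ consist of the types of those blocks of level $n$, in any $G_\pi$, that have a deep site at which $\chi$ fails. Lemmas~\ref{lem:transfer} and~\ref{lem:blocks}(iii) give (ii).

For (i), suppose that $\chi$ fails at a site $i$ of a block $J$ of level $n$, and that $i$ is not deep. By symmetry, assume that $J$ has at most $k$ sites to the right of $i$. Let $a$ be the letter just after $J$; its level exceeds $n$. Let $I$ be the window, marked at $i$, that starts at site $i-k-1$ and ends
\begin{itemize}
\item at site $i+k+1$, if $M$ is pretransitive;
\item at the first site after $J$, otherwise.
\end{itemize}
Its letters other than $a$ lie in the blocks of level $n_0$ adjacent to $a$. So its pattern is $P[a]$ for one of the templates above.

By Lemma~\ref{lem:blocks}(ii), the word of $J$ ends in some $\word(\tau_v)$ of level $n-1$ and contains $\word(\tau_v)\,a'\,\word(\tau_v)$, with $a'$ of level $n$. In the pretransitive case, $a$ is also followed by $\word(\tau_v)$. In both cases, therefore, $J$ contains a window $I'$ with pattern $P[a']$ whose marked site is deep.

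Neither end hub of $I'$ is reachable within $k$ steps from a state of the marked site. For the right end in the second case, this holds because $\lambda_{a'}=a'>k$. By the choice of $n$, the formula $\chi$ fails at the marked site of some window with pattern $P[a']$. Lemma~\ref{lem:transfer} moves this failure to the marked site of $I'$. So the type of $J$ is in $F_\chi$.
\end{proof}

\begin{proposition}[Realization]\label{prop:realization}
Let $L=M\cap\bigcap_\pi\Th(\bA_\pi)$, where $\pi$ ranges over all branches. Then $[L,M]\cong D$.
\end{proposition}
\begin{proof}
For $\chi\in M$ put $\mu(\chi)=\bigvee\{|\tau|:\tau\in F_\chi\}\in S$. Since $\chi$ cannot be refuted on $Z$, Lemmas~\ref{lem:bounded} and~\ref{lem:blocks}(i) give
\begin{equation}\label{eq:mu}
\bA_\pi\not\models\chi\iff\pi\in[\mu(\chi)].
\end{equation}
We show that $L+\chi\mapsto\mu(\chi)$ is a well-defined order isomorphism from the compact elements of $[L,M]$ onto $S$. This suffices, because an algebraic lattice is the ideal lattice of its compact elements. Let $\chi,\psi\in M$.

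\emph{Step 1: if $\chi\in L+\psi$, then $\mu(\chi)\le\mu(\psi)$.} Every $\bA_\pi$ validates $L$. So if it refutes $\chi$, it refutes $\psi$. Apply \eqref{eq:mu} and \eqref{eq:branches}.

\emph{Step 2: if $\mu(\chi)\le\mu(\psi)$, then $\chi\in L+\psi$.} Choose a level $j$ above those of $F_\chi$ and $F_\psi$. Suppose that a definable valuation refutes $\chi(\bar q)$ at a state $w$ of some $G_\pi$. Let $\tau'$ be the type of the block of level $j$ containing $w$. By Lemmas~\ref{lem:bounded}(i) and~\ref{lem:blocks}(i),
\[
|\tau'|\le\mu(\chi)\le\mu(\psi).
\]
As $|\tau'|\in V_j$, we have $|\tau'|\le|\tau|$ for some $\tau\in F_\psi$. So the block contains a block of type $\tau$, and hence a state at which $\psi_\tau$ is false under the standard valuation.

The distance from $w$ to this state has a bound $r_0$ independent of the refutation. Indeed, $w$ reaches its hub within the number $b$ of steps given by Lemma~\ref{lem:recovery}, there are finitely many types of level $j$, and each hub sees its whole site. Take $\eta$ from Lemma~\ref{lem:recovery} for $\chi$ and for some $r$ with $r\ge r_0+\md\psi_\tau$ for all $\tau\in F_\psi$. By Lemma~\ref{lem:rich}, some tuple $\bar\nu$ of formulas in $\bar q$ of depth at most $|Z|$ defines the named singletons. Then $\psi_\tau(\eta,\bar\nu)$ is false within $r_0$ steps of $w$. We have shown that
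\[
\Box^{\le r_0}\bigwedge_{\tau\in F_\psi}\bigwedge_{\bar\nu}\psi_\tau(\eta,\bar\nu)\ \to\ \chi
\]
is valid in every $\bA_\pi$. It belongs to $M$ because $\chi$ does, so it belongs to $L$. Its antecedent belongs to $L+\psi$.

\emph{Step 3: $\mu$ is onto.} Let $v\in V_n$ with $n\ge1$, and let $a$ be a letter belonging to $\tau_v$. Apply Lemma~\ref{lem:recovery} to the seed formula $\varphi(\bar q)$, with $r$ exceeding the depth of
\[
\neg\varphi\to\neg\Dia^{\le b}(p\wedge\langle a\rangle\top).
\]
Let $\psi_a\in M$ result from this formula by replacing $p$ with $\eta$. Wherever a definable valuation refutes $\varphi$, the valuation is rich and $\eta$ may be read as $H$. So if $\bA_\pi$ refutes $\psi_a$, the letter $a$ occurs in $x(\pi)$. Conversely, suppose that $a$ occurs. The substitution defining $\varphi^\dagger$ gives a definable valuation that refutes $\varphi$ at every root. It refutes $\psi_a$ at the root of a site adjacent to a link $a$.

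The letter $a$ occurs in $x(\pi)$ if and only if $\pi\in[v]$, so $\mu(\psi_a)=v$. Finally, \eqref{eq:mu} and \eqref{eq:branches} give $\mu(\top)=0$ and $\mu(\chi\wedge\psi)=\mu(\chi)\vee\mu(\psi)$. Every element of $S$ is a finite join of such elements $v$.
\end{proof}

\section{The trichotomy and its consequences}\label{sec:main}

\begin{theorem}[Trichotomy]\label{thm:main}
Let $N$ be finite, and let $B$ be a basic logic, without Det if $N=\varnothing$. Let $M\in\Ext B$ be consistent. Let $\mathfrak I(M)$ be the class of lattices isomorphic to an interval $[L,M]\subseteq\Sp(M)$ in which $M$ is finitely axiomatizable over $L$. Exactly one of the following holds.
\begin{enumerate}
\item $M$ is terminal, and $\Sp(M)=\{M\}$.
\item $M$ is pretransitive, and $\mathfrak I(M)=\DC$.
\item $M$ is neither terminal nor pretransitive, and $\mathfrak I(M)=\DD$.
\end{enumerate}
In cases \textup{(ii)} and \textup{(iii)}, the same classes result if $[L,M]$ is only required to be an interval of $\Ext B$ with $M$ finitely axiomatizable over $L$.
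\end{theorem}
\begin{proof}
No terminal logic is pretransitive, and Proposition~\ref{prop:terminal} settles the terminal case. Let $M$ be nonterminal. If $M$ is finitely axiomatizable over $L$, then $[L,M]\in\DD$ by \eqref{eq:inD}. If $M$ is also pretransitive, then $[L,M]\in\DC$ by Proposition~\ref{prop:pretrans}. Conversely, the one-element lattice is $[M,M]$, and Proposition~\ref{prop:realization} represents every other lattice of the stated class as an interval $[L,M]$. By Proposition~\ref{prop:frames}, the logic $L$ has the same frames as $M$. Hence so does every logic between them.
\end{proof}

The classes $\DD$ and $\DC$ differ. Add two points $\infty_1,\infty_2$ to $\mathbb N$. Consider the lattice of subsets that either avoid both new points or contain almost all of $\mathbb N$. Its compact elements are the finite subsets of $\mathbb N$ and the members containing a new point, so it lies in $\DD$. The elements $\mathbb N\cup\{\infty_1\}$ and $\mathbb N\cup\{\infty_2\}$ violate \eqref{eq:comax}.

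Write $D\oplus1$ for $D$ with a new top adjoined.

\begin{corollary}[Universality of spectra]\label{cor:universal}
Let $M$ be consistent and not terminal. The intervals of $\Ext B$ contained in $\Sp(M)$ are, up to isomorphism, exactly the distributive algebraic lattices with countably many compact elements. One of them is isomorphic to $\Ext B$. Moreover, $M$ has $2^{\aleph_0}$ lower covers that belong to $\Sp(M)$.
\end{corollary}
\begin{proof}
Every interval is such a lattice. If $D$ is such a lattice, then $D\oplus1\in\DC$, because its top is completely join-irreducible. For the last assertion, use the ideal lattice of the countable atomless Boolean algebra. It lies in $\DC$ and has $2^{\aleph_0}$ coatoms.
\end{proof}

This covers every spectrum with more than one element, since such a spectrum contains a consistent logic, which is not terminal by Proposition~\ref{prop:terminal}.

\begin{corollary}[Where noncompact meets occur]\label{cor:meets}
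Let $M$ be consistent, finitely axiomatizable and not terminal. Then $M$ is the join of two compact elements of $\Ext B$ with noncompact meet if and only if $M$ is not pretransitive.
\end{corollary}
\begin{proof}
One direction is Proposition~\ref{prop:pretrans} with $L=B$. If $M$ is not pretransitive, choose $[L,M]\in\DD\setminus\DC$, and let $L+\alpha$ and $L+\beta$ violate \eqref{eq:comax}. Since $M$ is compact, $M=B+\{\gamma,\alpha,\beta\}$ for some $\gamma\in L$. Put $L_1=B+\{\gamma,\alpha\}$ and $L_2=B+\{\gamma,\beta\}$. By distributivity, $L\vee(L_1\cap L_2)=(L+\alpha)\cap(L+\beta)$. The right side is not finitely axiomatizable over $L$, so $L_1\cap L_2$ is not compact.
\end{proof}

\begin{corollary}[The lattice between \MCL\ and \CL]\label{cor:CL}
Let $|N|\ge2$, and let $B$ be a basic logic omitting IA or Det.
\begin{enumerate}
\item The intervals $[L,\CL]$ with $L\supseteq B$ are, up to isomorphism, exactly the members of $\DD$. Each is realized with $L$ having the same frames as \CL. In particular, $[B,\CL]$ has $2^{\aleph_0}$ coatoms that are not the logic of any class of frames.
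\item If a coatom $C$ of $[B,\CL]$ contains Ser, there is no $K\in[B,\CL]$ with $K\nsubseteq C$ such that every $L\in[B,\CL]$ satisfies $L\subseteq C$ or $K\subseteq L$.
\end{enumerate}
\end{corollary}
\begin{proof}
The logic \CL\ is finitely axiomatizable and not pretransitive. It is not contained in $B+\Ser$, because the three schemes are independent \cite[Section~6]{WD}. Hence it is not terminal, and (i) follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:universal}. In (ii), every logic properly below such a $K$ would lie below $K\cap C$, so $K$ would have exactly one lower cover. By Corollary~\ref{cor:universal}, $K$ would be terminal. Then $K\subseteq B+\Ser\subseteq C$, a contradiction.
\end{proof}

\begin{corollary}[Extension lattices of serial logics]\label{cor:serial}
Suppose that $B$ contains Ser. The lattices $\Ext L$ with $L\supseteq B$ consistent are, up to isomorphism, exactly the lattices $D\oplus1$ with $D\in\DC$. This applies to the normal modal logics above $\mathsf{KD}$ and, for $N\ne\varnothing$, to the logics above \CL.
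\end{corollary}
\begin{proof}
Let $M=B+(\Box q\leftrightarrow q)$. By \eqref{eq:local}, every $[C]$ is the identity in $M$, so $M$ is the logic of the one-state loop. As in the proof of Lemma~\ref{lem:recovery}, this frame validates every consistent serial logic. Hence $\Ext L\cong[L,M]\oplus1$. The logic $M$ is finitely axiomatizable and pretransitive, so Theorem~\ref{thm:main} applies.
\end{proof}

For example, take $N=\varnothing$ and let $D$ be the ideal lattice of the chain $\mathbb Q\cap[0,1]$. We obtain a variety of modal algebras whose subvarieties form a chain of size $2^{\aleph_0}$. Jackson and Lee \cite[Question~6.4(i)]{JL} asked whether a variety with uncountably many subvarieties must admit an infinite independent system of identities. In a chain, no two identities are independent. The counterexample in \cite[Remark~3.5]{ABT} has the same form but an infinite signature, and the finite-signature case is left open there. Our example settles that case, though not the case of monoids.

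\section{Scope and further problems}\label{sec:scope}

Theorem~\ref{thm:main} places no completeness or finiteness assumption on $M$, but it classifies only the intervals whose top is compact. The logic $L$ that it produces is in general not finitely axiomatizable. Spectra are taken with respect to all general concurrent game frames. Cases (ii) and (iii) remain true if frames are restricted to any smaller class, since their upper bounds do not mention frames. The following questions remain.

\begin{problem}[Noncompact tops]
If $M$ is not finitely axiomatizable, which lattices with noncompact top occur as intervals $[L,M]\subseteq\Sp(M)$? Our networks repeat one fixed seed, which forces the top to be compact.
\end{problem}

\begin{problem}[Other base logics]
Our construction glues local games freely, which is possible because the axioms of $B$ constrain one round of play and do not mention the current state. Which intervals occur in a Fine spectrum relative to a base logic without this property, such as $\mathsf{KT}$?
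\end{problem}

\end{document}
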